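# Asymptotically Optimal Safety under a Gain Bound for Constrained Differential Inclusions with Nonsmooth Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For differential inclusions with state and input constraints, we seek the safe feedback law of least cost. The safe set is defined by a nonsmooth barrier function with no critical point on its zero level. Ghanbarpour, Isaly, Sanfelice, and Dixon obtained a continuous safe law that is optimal relative to an auxiliary map chosen by the designer. We optimize instead over all laws that keep the set invariant and have Lipschitz constant at most $\Lambda$ on a bounded region. Suppose that the dynamics are continuous, convex in the input, and strictly feasible on the boundary. Suppose also that the input sets are mildly regular and that, without the safety constraint, the possibly nonconvex cost has a uniformly strict Lipschitz minimizer. Then the least excess cost, integrated over the states, is $(P+o(1))/\Lambda$ for an explicit boundary integral $P$, and we construct laws that attain it. For locally Lipschitz data, with the zero level interior to the state constraint, we characterize the continuous laws that extend safely, without strict feasibility. Finally, consider a smooth, disturbance-free system in $\mathbb R^n$, $n\ge2$, whose drift crosses a gap between the initial and unsafe sets in which the system is fully actuated and can be stopped. Optimizing the invariant set as well lowers the quadratic cost to the sharp order $\Lambda^{-(n^2+1)/(n+1)}$.

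## I. Introduction

Barrier functions reduce the safety of a dynamical system to inequalities that can be checked state by state. The idea goes back to Nagumo [2], and control barrier functions (CBFs) turn it into a design method [3]. When an obstacle has corners, the natural CBF is nonsmooth, and the cheapest safe input can jump as the state varies.

Ghanbarpour, Isaly, Sanfelice, and Dixon [1] address this difficulty for
$$\dot x\in F(x,u),\qquad x\in C_x,\quad u\in\mathcal U(x)\subset C_u. \tag{1}$$
They assume convexity in $u$ and strict feasibility of the CBF inequality on an outer neighborhood of the safe set $K$. Then a continuous safe law exists [1, Theorem 1]. Their main result [1, Theorem 2] takes a continuous map $\widetilde{\mathcal U}$ of safe inputs as given. It states that, for suitable convex costs,
$$\kappa^*(x)=\operatorname{argmin}\{\mathcal L(x,u):u\in\widetilde{\mathcal U}(x)\} \tag{2}$$
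is safe and continuous on $\operatorname{int}C_x$. This optimality is relative to $\widetilde{\mathcal U}$, which may even be single valued. The theorem does not say how (2) compares with other safe laws.

Later work treats multiple, combinatorial, and infinitely many smooth constraints [4]–[6], and studies the regularity of the minimizer [7], [8]. Lipschitz laws are obtained in [9] by shrinking the feasible set, and smooth laws in [10] by averaging over it. To our knowledge, none of these works determines the least cost among all safe laws of a given regularity.

We study that problem. Let $\kappa_0(x)$ minimize $\mathcal L(x,\cdot)$ over $\mathcal U(x)$, and let $\Omega\subset C_x$ be a bounded open operating region. Define
$$E(x,u):=\mathcal L(x,u)-\mathcal L(x,\kappa_0(x)),\qquad \mathcal J(\kappa):=\int_{K\cap\Omega}E(x,\kappa(x))\,dx .$$
A continuous safe law can return to $\kappa_0$ within an arbitrarily thin layer, so a meaningful comparison must limit how fast the law varies. We call the Lipschitz constant of a law on $\Omega$ its *gain*, and consider
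$$J(\Lambda):=\inf\{\mathcal J(\kappa):\ \kappa\text{ keeps }K\text{ invariant and has gain at most }\Lambda\}. \tag{3}$$
The competitors in (3) need not come from an optimization problem or satisfy a CBF inequality.

**Contributions.** In items 1 and 2, the barrier has no critical point on its zero level.

1. Theorem 1 shows that a continuous law on $K$ has a safe continuous extension if and only if it satisfies a tangency condition on the zero level. Neither convexity in $u$, strict feasibility, nor a condition outside $K$ is required. The data must be locally Lipschitz, and the zero level must lie in $\operatorname{int}C_x$. The boundary criterion in [6, Theorem 1] requires a locally Lipschitz closed loop, which (2) need not provide.
2. Theorem 2, the main result, gives the exact limit of $\Lambda J(\Lambda)$ and laws that attain it. It needs no auxiliary map and no convexity of $\mathcal L$. It does need $\kappa_0$ to be a uniformly strict Lipschitz minimizer, and mild regularity of $\mathcal U$ and $\Omega$. The limit is explicit when $F$ is continuous, convex in $u$, and strictly feasible on the zero level. Laws that use the pointwise optimal input on the boundary can be worse by an arbitrarily large factor.
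3. Theorem 3 also optimizes over the invariant set. It gives the exact order of the cost $\int|\kappa|^q$ for smooth, disturbance-free systems that are fully actuated and can be stopped in a gap between the initial and unsafe sets.

Several ideas come from other fields. Extension through a retraction is used for proximate retracts in [11], and transversal flows for rough domains in [12]. Weighted path lengths describe boundary layers in the theory of phase transitions [13], [14]. The construction for Theorem 3 combines Wilson's plugs [15] with squeezing as in [16] and branching as in [17].

Section II fixes the setting, and Section III characterizes safety. Section IV computes the cost of prescribed boundary values, and Section V proves the main result. Section VI lets the invariant set vary.

**Notation.** The closed Euclidean unit ball is $\mathbb B$, and $\Pi_S$ is the projection onto a closed convex set $S$. We write $\partial_CB$ for the Clarke generalized gradient and $\mathcal H$ for the $(n-1)$-dimensional Hausdorff measure. Lipschitz continuity of set-valued maps refers to the Hausdorff distance. The constants $c,C>0$ may change from line to line and never depend on $\Lambda$.

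## II. Preliminaries

### A. Differential Inclusions and Safety Notions

Let $C_x\subset\mathbb R^n$ be closed, $C_u\subset\mathbb R^m$, and $B:\mathbb R^n\to\mathbb R$ locally Lipschitz. Set
$$K_e:=\{B\le0\},\qquad K:=K_e\cap C_x,\qquad \Gamma:=\{B=0\}\cap C_x .$$
A *control law* is a continuous selection $\kappa$ of $\mathcal U$ on $C_x$. A closed-loop *solution* is a locally absolutely continuous arc in $C_x$ with $\dot x\in F(x,\kappa(x))$ almost everywhere.

**Definition 1.** (Safety) A control law is *safe* with respect to disjoint sets $(X_o,X_u)$ if no solution from $X_o$ reaches $X_u$. It is *$K$-safe* if no solution from $K$ leaves $K$.

A $K$-safe law is safe whenever $X_o\subset K$ and $X_u\cap K=\emptyset$. This is how safety is obtained in [1].

A law fails to be $K$-safe exactly when it has an *exit arc*, that is, a solution on some $[0,\tau]$ with $x(0)\in\Gamma$ and $B(x(t))>0$ for $t\in(0,\tau]$. Hence changing a law on $\{B<0\}$ does not affect $K$-safety.

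### B. CBFs and Tangent Cones

**Assumption 1.** The map $\mathcal U$ is lower and outer semicontinuous, with nonempty closed convex values. The set $\Gamma$ is nonempty, and $0\notin\partial_CB(x)$ for all $x\in\Gamma$.

Near each point of $\Gamma$, the function $B$ then increases at a positive rate in some fixed direction. So $\{B=0\}$ is locally a Lipschitz graph that separates $\{B<0\}$ from $\{B>0\}$.

Let $T(x)$ be the Clarke tangent cone to $K_e$ at $x$. It is closed and convex, and we use two of its properties.

- **(T1)** $T(x)$ is the inner limit of the contingent cones to $K_e$ at $y\in K_e$ as $y\to x$. In particular, it lies in the contingent cone at $x$ [18, Theorem 6.26].
- **(T2)** $v\in\operatorname{int}T(x)$ if and only if there is $\varepsilon>0$ such that $y+tw\in K_e$ whenever $y\in K_e$, $|y-x|<\varepsilon$, $|w-v|<\varepsilon$, and $0\le t<\varepsilon$ [19].

For $x\in\Gamma$, define
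$$R(x):=\{u\in\mathcal U(x):F(x,u)\subset T(x)\}. \tag{4}$$
An input $u\in\mathcal U(x)$ is *strict* at $x$ if $F(x,u)\subset\operatorname{int}T(x)$.

**Assumption 2.** The map $F$ is upper semicontinuous with nonempty compact convex values. It is convex in $u$, meaning that
$$F(x,\theta u+(1-\theta)v)\subset\theta F(x,u)+(1-\theta)F(x,v)$$
for $u,v\in\mathcal U(x)$ and $\theta\in[0,1]$. Each $x\in\Gamma$ has a strict input.

**Remark 1.** The CBF inequality of [1] is $g(x,u)\le0$, where $g(x,u):=\max\{\langle\zeta,v\rangle:\zeta\in\partial_CB(x),\,v\in F(x,u)\}$. If $g(x,u)<0$ at $x\in\Gamma$, then $0\notin\partial_CB(x)$, and $u$ is strict by (T2). Any zeros of $B$ in $\operatorname{int}K$ can be removed by subtracting the squared distance to $\mathbb R^n\setminus K$. After this normalization, the hypotheses of [1, Theorem 2] imply Assumptions 1 and 2, apart from the trivial case $\Gamma=\emptyset$.

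## III. Necessary and Sufficient Conditions for Safety

We first record two standard facts.

**Lemma 1.** *Let $\kappa$ be a control law, and let $F$ have nonempty compact convex values.*

*(a) If $F$ is lower semicontinuous and $\kappa$ is $K$-safe, then $\kappa(x)\in R(x)$ for all $x\in\Gamma\cap\operatorname{int}C_x$.*

*(b) If $F$ is upper semicontinuous and $\kappa(x)$ is strict at each $x\in\Gamma$, then $\kappa$ is $K$-safe.*

*Proof.* For (a), let $y\in K\cap\operatorname{int}C_x$ and $v\in F(y,\kappa(y))$. By Lemma A.1(a), $F(\cdot,\kappa(\cdot))$ has a continuous selection with value $v$ at $y$. Peano's theorem gives a $C^1$ solution from $y$ with initial velocity $v$. It stays in $K$, so $v$ lies in the contingent cone at $y$. Lower semicontinuity and (T1) give the claim.

For (b), suppose that there is an exit arc from $x_0$. By upper semicontinuity and convexity, the distance from $(x(t)-x_0)/t$ to $F(x_0,\kappa(x_0))$ tends to zero. Along some sequence $t_j\downarrow0$, these quotients therefore converge to a point of $\operatorname{int}T(x_0)$. By (T2), $x(t_j)\in K_e$ for large $j$, a contradiction. ∎

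The condition in (a) is not sufficient for a given continuous law. An example is $\dot x=u$ with $K=(-\infty,0]$ and $\kappa(x)=\sqrt{|x|}$. We show that it becomes sufficient when the law is redefined outside $K$. This does not change the cost at any state of $K$.

**Theorem 1.** *Let Assumption 1 hold with $\Gamma\subset\operatorname{int}C_x$. Let $\mathcal U$ and $F$ be locally Lipschitz, and let $F$ have nonempty compact convex values. A continuous selection $\kappa$ of $\mathcal U$ on $K$ extends to a $K$-safe control law if and only if*
$$\kappa(x)\in R(x)\qquad\forall x\in\Gamma. \tag{5}$$
*Consequently, a $K$-safe control law exists if and only if $R$ has a continuous selection. If $F$ is convex in $u$, this holds if and only if the derived map $R^{(m)}$ of Lemma A.1(b) is nonempty on $\Gamma$.*

*Proof.* Necessity of (5) is Lemma 1(a). For sufficiency, we build a collar of $\Gamma$ and transport $\kappa$ along it.

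Each point of $\Gamma$ has a neighborhood in $\operatorname{int}C_x$ on which some unit vector has positive inner product with every element of $\partial_CB$. Glue these vectors, and the zero vector on $\mathbb R^n\setminus\Gamma$, by a smooth partition of unity. The resulting field $\xi$ satisfies $|\xi|\le1$, vanishes outside $\operatorname{int}C_x$, and does not vanish on $\Gamma$. Wherever $\xi\ne0$, we have $\langle\zeta,\xi\rangle>0$ for all $\zeta\in\partial_CB$.

Let $\phi_r$ be the flow of $\xi$. Since $B$ increases strictly along nonconstant orbits, each orbit meets $\Gamma$ at most once. Let $O$ be the union of the orbits through $\Gamma$. Each $x\in O$ has a unique representation
$$x=\phi_{W(x)}(\pi(x)),\qquad \pi(x)\in\Gamma .$$
The function $W$ has the sign of $B$, and $W\circ\phi_r=W+r$.

Near a point of $\Gamma$, the function $B$ increases along orbits at a rate at least $c$. So a small neighborhood of that point lies in $O$, and on it
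$$c\,|W(x)-W(x')|\le|B(\phi_{-W(x)}(x'))-B(\phi_{-W(x)}(x))|\le C|x-x'| .$$
Thus $O$ is open, and $W$ and $\pi$ are locally Lipschitz.

Choose a closed neighborhood $O'\subset O$ of $\Gamma$, and set
$$\kappa(x):=\Pi_{\mathcal U(x)}\big(\kappa(\pi(x))\big)\qquad\forall x\in O'\setminus K .$$
This is a continuous selection on $K\cup O'$. Lemma A.1(a) extends it to $C_x$.

Suppose that there is an exit arc, and shorten it so that it stays near $x(0)$. Put $r(t):=W(x(t))$. Fix $t>0$ at which $x$ and $r$ are differentiable, and let $y:=\pi(x(t))$. Then $|x-y|\le r$ and $|\kappa(x)-\kappa(y)|\le Cr$. Hence some $v\in F(y,\kappa(y))\subset T(y)$ satisfies $|\dot x-v|\le Cr$. Since $|D\phi_{-r}(x)-I|\le Cr$, the vector $w:=D\phi_{-r}(x)\dot x$ satisfies $|w-v|\le Cr$.

Now $r(t+h)-r(t)=W(\phi_{-r(t)}(x(t+h)))$. By (T1),
$$\dot r=\lim_{h\downarrow0}\frac{W(y+hw)}h\le\liminf_{h\downarrow0}\frac{W(y+hv)}h+C|w-v|\le Cr .$$
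As $r(0)=0$, Gronwall's inequality gives $r\equiv0$, a contradiction.

A continuous selection of $R$ extends to a selection of $\mathcal U$ on $K$ by Lemma A.1(a), which gives the second claim. If $F$ is convex in $u$, then $R$ has closed convex values, and Lemma A.1(b) gives the third. ∎

**Remark 2.** The condition $0\notin\partial_CB$ cannot be dropped. Let $\dot x=(1,u)$, $u\in\mathbb R$, and $B(x)=x_1|x_1|-|x_2|$. The law $2\operatorname{sgn}(x_2)\sqrt{|x_2|}$ satisfies (5). However, under any continuous law, the set reached at a small time $t>0$ from $\{0\}\times[-1,1]$ is connected, by Kneser's theorem. It contains points with both signs of $x_2$, so it contains $(t,0)\notin K$. Mere continuity of $F$ is also not enough, as $\dot x=\sqrt{|x|}$ with $K=(-\infty,0]$ shows.

## IV. The Cost of Prescribed Boundary Values

**Assumption 3.** The set $\Omega\subset C_x$ is bounded and open in $\mathbb R^n$, and $\mathcal H(\Gamma\cap\partial\Omega)=0$. The map $\mathcal U$ is locally Lipschitz, or all its values have nonempty interior. The cost $\mathcal L$ is continuous. The control law $\kappa_0$ is Lipschitz on $\Omega$, and for each $\eta>0$,
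$$e(\eta):=\inf\{E(x,u):x\in\operatorname{cl}\Omega,\ u\in\mathcal U(x),\ |u-\kappa_0(x)|\ge\eta\}>0. \tag{6}$$

By compactness, (6) holds if $\kappa_0(x)$ is the unique minimizer and either $\mathcal U$ has bounded values or $\mathcal L$ is convex in $u$. Assumptions 1 and 3 are in force throughout this section, and the dynamics play no role in it.

Call a control law *regular* if its gain is finite. The values at $x$ of Lipschitz selections of $\mathcal U$ defined near $x$ are dense in $\mathcal U(x)$. Indeed, a locally Lipschitz $\mathcal U$ has such a selection through each point of its graph [20, Section 9.4]. In the other case, each $u\in\operatorname{int}\mathcal U(x)$ is a constant selection near $x$ [18, Theorem 5.9]. Blending with $\kappa_0$ shows that the values of regular laws are also dense in $\mathcal U(x)$.

For $y\in\operatorname{cl}\Omega$ and $u\in\mathcal U(y)$, define
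$$\Phi(y,u):=\inf\int_0^1E(y,v(s))\,|\dot v(s)|\,ds, \tag{7}$$
where the infimum is over Lipschitz paths in $\mathcal U(y)$ from $u$ to $\kappa_0(y)$. Straight paths show that $\Phi$ is bounded on bounded sets and continuous in $u$. Write
$$\Gamma_\Omega:=\Gamma\cap\Omega,\qquad d(x):=\operatorname{dist}(x,\{B\ge0\}).$$

**Lemma 2.** *Let $\sigma$ be a regular law. Then $y\mapsto\Phi(y,\sigma(y))$ is upper semicontinuous. For each $\eta>0$ and all large $\Lambda$, there are control laws $\kappa_\Lambda$ of gain at most $\Lambda$ such that*
$$\lim_{\Lambda\to\infty}\Lambda\mathcal J(\kappa_\Lambda)\le\int_{\Gamma_\Omega}\Phi(y,\sigma(y))\,d\mathcal H+\eta .$$
*They equal $\sigma$ where $B\ge0$, and they equal $\kappa_0$ at the points of $\Omega$ where $d\ge C/\Lambda$. The constant $C$ depends on $\sigma$ and $\eta$.*

*Proof.* A *profile* is a continuous map $\gamma:C_x\times[0,\infty)\to\mathbb R^m$ with the following properties:

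- $\gamma(x,s)\in\mathcal U(x)$ and $\gamma(x,0)=\sigma(x)$;
- on $\operatorname{cl}\Omega\times[0,\infty)$, it is $1$-Lipschitz in $s$ and $C_\gamma$-Lipschitz in $x$, for some $C_\gamma$;
- for some $s_\gamma$, it equals $\kappa_0(x)$ when $x\in\operatorname{cl}\Omega$ and $s\ge s_\gamma$.

Its cost $c_\gamma(y):=\int_0^\infty E(y,\gamma(y,s))\,ds$ is continuous on $\operatorname{cl}\Omega$. We claim that
$$\inf_\gamma c_\gamma(y)=\Phi(y,\sigma(y)). \tag{8}$$
The inequality $\ge$ holds because $E\ge0$ and $|\partial_s\gamma|\le1$.

For the converse, take regular laws $v_0=\sigma,v_1,\dots,v_k=\kappa_0$ and $\delta>0$. Let $\gamma(x,\cdot)$ traverse the segments $[v_{j-1}(x),v_j(x)]$ in order, each at constant speed in time $|v_j(x)-v_{j-1}(x)|+\delta$, and then rest. This is a profile. As $\delta\to0$, its cost at $y$ tends to the weighted length (7) of the polygon with vertices $v_j(y)$. Inscribed polygons approximate the weighted length of any Lipschitz path, and their vertices can be approximated by values of regular laws. This proves (8), and with it the semicontinuity.

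Profiles are closed under gluing by finite Lipschitz partitions of unity in $x$. The gluings of finitely many profiles have uniformly bounded costs. So Lemma A.2 gives one profile with
$$\int_{\Gamma_\Omega}c_\gamma\,d\mathcal H\le\int_{\Gamma_\Omega}\Phi(y,\sigma(y))\,d\mathcal H+\eta .$$
Define
$$\kappa_\Lambda(x):=\gamma(x,\lambda d(x)),\qquad\lambda:=\Lambda-C_\gamma . \tag{9}$$
Since $d$ is $1$-Lipschitz, the gain is at most $\Lambda$. The law equals $\sigma$ where $d=0$, and it equals $\kappa_0$ in $\Omega$ where $d\ge s_\gamma/\lambda$. Lemma A.3(b), applied to $h(x,s)=E(x,\gamma(x,s))$, gives $\lambda\mathcal J(\kappa_\Lambda)\to\int_{\Gamma_\Omega}c_\gamma\,d\mathcal H$. ∎

The next bound is uniform in the law, so the boundary values may oscillate more and more as $\Lambda$ grows.

**Lemma 3.** *For each $M>0$, there is a function $\varepsilon_M(\Lambda)$, tending to zero as $\Lambda\to\infty$, such that every control law of gain at most $\Lambda$ satisfies*
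$$\Lambda\mathcal J(\kappa)\ge\int_{\Gamma_\Omega}\min\{M,\Phi(y,\kappa(y))\}\,d\mathcal H-\varepsilon_M(\Lambda).$$

*Proof.* Fix $\eta\in(0,1)$. Take $\Gamma_i$, $\nu_i$, and $s_0$ from Lemma A.3(a) with $O=\Omega$. Put $s_*:=1+M/e(\eta)$, and let $\Lambda\ge s_*/s_0$. For $y\in\Gamma_i$ and $s\in[0,s_*]$, set
$$x_s:=y-s\nu_i/\Lambda,\qquad u_s:=\kappa(x_s),\qquad I(y):=\int_0^{s_*}E(x_s,u_s)\,ds .$$
The path $u_s$ is $1$-Lipschitz. By Lemma A.3(a),
$$\Lambda\mathcal J(\kappa)\ge(1-\eta)\sum_i\int_{\Gamma_i}I\,d\mathcal H. \tag{10}$$

Suppose that $I(y)<M$. By (6), there is $s_1\le s_*$ with $|u_{s_1}-\kappa_0(x_{s_1})|<\eta$. Hence the whole path is bounded independently of $y$, $\kappa$, and $\Lambda$.

Let $\hat u_s:=\Pi_{\mathcal U(y)}(u_s)$. Continuity of $\mathcal U$ and compactness give $|\hat u_s-u_s|\to0$ as $\Lambda\to\infty$, uniformly in $s$, $y$, and $\kappa$. The path $\hat u_s$ is $1$-Lipschitz, lies in $\mathcal U(y)$, and starts at $\kappa(y)$. For large $\Lambda$, it is within $2\eta$ of $\kappa_0(y)$ at time $s_1$. Completing it by a segment gives
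$$\Phi(y,\kappa(y))\le I(y)+C\eta+o(1),$$
where $C$ is independent of $\eta$ and the $o(1)$ term is uniform.

Thus $I(y)\ge\min\{M,\Phi(y,\kappa(y))\}-C\eta-o(1)$ for every $y\in\bigcup_i\Gamma_i$. These sets omit measure less than $\eta$. So (10) gives the claim with error $C\eta+o(1)$, and $\eta$ is arbitrary. ∎

## V. Guaranteeing Asymptotic Optimality of the Safe Control Law

### A. Lipschitz, Safe, and Asymptotically Optimal Control Law

**Theorem 2.** *Consider (1) and (3) under Assumptions 1 and 3.*

*(a) If Assumption 2 holds, then (3) is feasible for all large $\Lambda$, and*
$$\limsup_{\Lambda\to\infty}\Lambda J(\Lambda)\le P:=\int_{\Gamma_\Omega}\ \inf_{u\in R(y)}\Phi(y,u)\,d\mathcal H(y). \tag{11}$$
*If $F$ is also lower semicontinuous, then*
$$\lim_{\Lambda\to\infty}\Lambda J(\Lambda)=P. \tag{12}$$

*(b) Let $F$ be arbitrary. If $\mathcal U$ has bounded values and the set $\mathcal S$ of regular $K$-safe laws is nonempty, then*
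$$\lim_{\Lambda\to\infty}\Lambda J(\Lambda)=\inf_{\sigma\in\mathcal S}\int_{\Gamma_\Omega}\Phi(y,\sigma(y))\,d\mathcal H .$$

*In both cases, the upper bound is achieved by $K$-safe laws of the form (9). On $K\cap\Omega$, they equal $\kappa_0$ outside a layer whose width tends to zero.*

*Proof.* Let $\sigma\in\mathcal S$. The laws of Lemma 2 differ from $\sigma$ only where $B<0$, so they are $K$-safe. Hence
$$\limsup_{\Lambda\to\infty}\Lambda J(\Lambda)\le\inf_{\sigma\in\mathcal S}\int_{\Gamma_\Omega}\Phi(y,\sigma(y))\,d\mathcal H. \tag{13}$$
To obtain a single family, take a minimizing sequence $\sigma_j$ and $\eta=1/j$. Switch to the $j$th construction once its layer is thinner than $1/j$ and its scaled cost stays within $1/j$ of its limit.

To prove (b), note that $\mathcal U$ is uniformly bounded on $\operatorname{cl}\Omega$. Otherwise, longer and longer segments starting at values of $\kappa_0$ would converge to a ray in some value of $\mathcal U$. Thus $\Phi$ is bounded, and Lemma 3 with $M>\sup\Phi$ gives the reverse of (13).

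To prove (a), let $\mathcal S^\circ$ be the set of regular laws that are strict at every point of $\Gamma$. By Lemma 1(b), $\mathcal S^\circ\subset\mathcal S$. We use two properties of strict inputs.

- By (T2), upper semicontinuity, and compactness of $F(x,u)$, strictness persists under small changes of $x\in\Gamma$ and $u\in\mathcal U(x)$.
- By convexity of $F$ in $u$ and of $T(x)$, a convex combination of inputs in $R(x)$ is strict if some strict input has positive weight. In particular, strict inputs are dense in $R(x)$.

Near each point of $\Gamma$, we can therefore choose a Lipschitz selection of $\mathcal U$ that is strict on $\Gamma$. Glue these selections, and $\kappa_0$ on $C_x\setminus\Gamma$, by a locally finite smooth partition of unity. The result lies in $\mathcal S^\circ$. Any one local selection can be given weight one at its base point. So the values of $\mathcal S^\circ$ at $y$ are dense in $R(y)$, and
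$$\inf_{\sigma\in\mathcal S^\circ}\Phi(y,\sigma(y))=\inf_{u\in R(y)}\Phi(y,u)=:\psi(y)\qquad\forall y\in\Gamma_\Omega .$$
In particular, $\psi$ is bounded and upper semicontinuous. The family $\mathcal S^\circ$ is closed under gluing, so Lemma A.2 and (13) give (11).

If $F$ is lower semicontinuous, Lemma 1(a) shows that every $K$-safe law satisfies $\Phi(y,\kappa(y))\ge\psi(y)$ on $\Gamma_\Omega$. Lemma 3 with $M>\sup\psi$ then gives (12). ∎

### B. A Sample Construction

Let $\mathcal L(x,u)=|u-\kappa_0(x)|^q$ with $q\ge1$. Straight paths are optimal in (7), so
$$P=\frac1{q+1}\int_{\Gamma_\Omega}\operatorname{dist}\big(\kappa_0(y),R(y)\big)^{q+1}\,d\mathcal H. \tag{14}$$
The profile $\sigma(x)+\Pi_{s\mathbb B}(\kappa_0(x)-\sigma(x))$ attains (8) at every point. With it, (9) is exactly the minimizer (2) for
$$\widetilde{\mathcal U}(x)=\mathcal U(x)\cap\big(\sigma(x)+\lambda d(x)\mathbb B\big).$$
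With $\sigma$ taken along a minimizing sequence in (13), this is an asymptotically optimal choice of the auxiliary map. A ball around a feasible law is also used in [9], where the radius is the constraint slack.

For other costs, the best boundary input minimizes $\Phi$ and need not minimize $\mathcal L$.

**Example 1.** Let $\dot x=1-u_1-ku_2$ with $k>0$, $u\in\mathbb R^2$, $B(x)=x$, and $\Omega=(-1,1)$. Let $\mathcal L=u_1^2+k^2u_2^2$. The input $(0,1/k)$ lies in $R(0)$, so $P\le1/(3k)$.

The minimizer of $\mathcal L$ over $R(0)$ is $(1/2,1/(2k))$. At this input, $\Phi\ge\int_0^{1/2}s^2ds=1/24$. By Lemma 3, laws with this boundary value cost asymptotically at least $k/8$ times the optimum of the same gain. They include the minimizers of $\mathcal L$ under $\dot B\le\alpha(-B)$, for every choice of extended class-$\mathcal K$ functions $\alpha$.

**Example 2.** Take the dynamics, input set, and cost of [1, Example 1], without a Lyapunov constraint:
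$$\dot x=Ax+u,\quad A=\begin{pmatrix}0&1\\-1&-1\end{pmatrix},\quad u\in[-5,5]^2,\quad\mathcal L=\tfrac12|u|^2 .$$
Let $B(x)=\frac12-\max_i|x_i-\frac32|$, so that $K$ is the complement of $(1,2)^2$. Let $\Omega$ be a large ball. The input $-Ax+x-(\frac32,\frac32)$ is admissible and strict on $\Gamma$. The drift enters the square only through its left and top sides. By (14), with the factor $\frac12$ from the cost,
$$\lim_{\Lambda\to\infty}\Lambda J(\Lambda)=\frac16\left(\int_1^2s^3\,ds+\int_3^4s^3\,ds\right)=\frac{95}{12}.$$

## VI. Optimizing the Invariant Set

When there is a gap between $X_o$ and $X_u$, a safe law need not keep a prescribed set invariant. We determine what this freedom is worth for
$$\dot x=f(x)+G(x)u,\qquad x\in\mathbb R^n,\quad u\in U. \tag{15}$$
Here $n\ge2$, $f$ and $G$ are smooth, and $U$ is closed and convex with $0\in\operatorname{int}U$. Fix $q\ge1$ and a bounded open set $\Omega$. Let $\widehat J(\Lambda)$ be the infimum of $\int_\Omega|\kappa|^q\,dx$ over all laws of gain at most $\Lambda$ that are safe with respect to $(X_o,X_u)$. Put
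$$p:=n-1,\qquad\beta:=p+\frac q{p+q}.$$

We first show how to stop a parallel flow cheaply. The idea is to gather orbits along a tree, stop them at its roots, and undo the gathering for all other orbits. Write $z=(t,y)\in\mathbb R\times\mathbb R^p$ and $e_1=(1,0)$.

**Lemma 4.** *There is $\ell>0$ such that, for all large $\Lambda$, some $C\Lambda$-Lipschitz field $V$ supported in $[0,\ell]\times(-1,2)^p$ has the following properties.*

*(a) $\int|V|^q\le C\Lambda^{-\beta}$.*

*(b) At each point, either $V\in[-1,0]\,e_1$, or $V\perp e_1$ and $|V|\le C\Lambda^{-1/(p+q)}$.*

*(c) If the solution of $\dot z=e_1+V(z)$ from $(0,y)$ reaches $t=\ell$, then it arrives at $(\ell,y)$, and $y\notin[0,1]^p$.*

*Proof.* Let $1/w:=\lceil\Lambda^{1/(p+q)}\rceil$. Fix $\theta\in[3/4,1)$ with $2^q\theta^{p+q}>1$. For $k\ge0$, define
$$w_k:=2^{-k}w,\qquad t_k:=\theta^k,\qquad a_k:=\frac{\sqrt p\,w_k}{2t_k},\qquad r_k:=\frac{2a_k}\Lambda .$$
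Then $r_k/w_k=\sqrt p/(\Lambda t_k)$. Let $N$ be the largest integer with $r_N\le w_N/4$. For $1\le k\le N$,
$$r_N\ge w_N/8,\qquad t_k\ge4/\Lambda,\qquad a_k\le Cw,\qquad r_k+a_k/\Lambda\le r_{k-1}. \tag{16}$$
Tile $[0,1]^p$ by cubes of side $w_k$, called cubes of level $k$. Let $\chi(\rho):=\min\{1,\max\{0,2-\rho\}\}$.

*Step 1: one stage of gathering.* Let $Q$ be a cube of level $k-1$ with center $b$, and consider
$$Y(y):=-\Lambda\,\Pi_{(a_k/\Lambda)\mathbb B}(y-b).$$
Its forward flow is nonexpansive, because projections are monotone. Let $b_j(s)$, $s\in[0,t_k]$, be the orbits of the centers of the $2^p$ subcubes of $Q$. They start at distance $a_kt_k$ from $b$. They move toward $b$ at speed $a_k$ until they are within $a_k/\Lambda$ of it, and then remain that close.

On $Q$, define the time-dependent field
$$v_k(s,y):=\chi\Big(\min_j|y-b_j(s)|/r_k\Big)\,Y(y).$$
Each $b_j(s)$ is at distance at least $w_k/2\ge2r_k$ from $\partial Q$. So $v_k$ vanishes on $\partial Q$, and these fields fit together and extend by zero to $\mathbb R^p$. The result is $C\Lambda$-Lipschitz in $(s,y)$.

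By nonexpansiveness, orbits of $Y$ from $b_j(0)+r_k\mathbb B$ stay where the cutoff equals one. By (16), the flow of $v_k$ therefore carries these balls into $b+r_{k-1}\mathbb B$.

Reparametrize by $s=s(t)$, $t\in[0,2t_k]$, where $s'$ is the tent function of height one. On this slab, set $V:=(0,s'(t)v_k(s(t),y))$. This field vanishes at both ends of the slab, and it is still $C\Lambda$-Lipschitz by (16). Its cost is at most
$$Ct_k\,w_k^{-p}\,r_k^p\,a_k^q\le Cw^q\Lambda^{-p}\,(2^q\theta^{p+q})^{-k}.$$

*Step 2: gathering, stopping, and undoing.* Concatenate the slabs for $k=N,\dots,1$. Their total length is bounded, and their total cost is at most $Cw^q\Lambda^{-p}\le C\Lambda^{-\beta}$. Let $\mathcal A$ be the union of the balls of radius $w_N/8$ around the centers of level $N$. The flow carries $\mathcal A$ to within $r_0\le1/\Lambda$ of the $w^{-p}$ centers of level $0$.

Append a slab of length one. Let $\mathcal Z$ consist of the points at its mid-height above those centers, and set $V:=-\chi(\Lambda\operatorname{dist}(z,\mathcal Z))\,e_1$ in it. This costs at most $Cw^{-p}\Lambda^{-p-1}\le C\Lambda^{-\beta}$. In this slab, $y$ is constant along solutions. The vertical line of each solution from $\mathcal A$ contains an equilibrium, which the solution cannot pass.

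Then append the gathering slabs in reverse time and with the opposite sign. Every solution that crosses the whole block recovers its initial $y$, and no solution from $\mathcal A$ crosses it.

*Step 3: covering.* The cube $[0,1]^p$ is covered by translates of $\mathcal A$ by vectors in $[-w_N/2,w_N/2]^p$. The number of translates depends only on $p$. Concatenate the corresponding translates of the block, and pad with $V=0$ up to a fixed length $\ell$. ∎

Where $G$ has rank $n$, write $G^+:=G^\top(GG^\top)^{-1}$.

**Theorem 3.** *Consider (15), and suppose that the following hold.*

1. *A compact set $S\subset\Omega\setminus\operatorname{cl}(X_o\cup X_u)$ meets every path from $X_o$ to $X_u$. On a neighborhood of $S$, we have $f\ne0$, $\operatorname{rank}G=n$, and $-G^+f\in U$.*
2. *Some solution of $\dot x=f(x)$ runs inside $\Omega$ from $\operatorname{int}X_o$ to $\operatorname{int}X_u$.*

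*Then, for all large $\Lambda$,*
$$c\,\Lambda^{-\beta}\le\widehat J(\Lambda)\le C\,\Lambda^{-\beta}.$$
*For $q=2$, the exponent is $\beta=(n^2+1)/(n+1)$.*

*Proof. Lower bound.* After discarding full periods, the arc in item 2 is injective. So it has a flow box $\Psi:[0,\tau]\times[0,a]^p\to\Omega$ in which $f$ becomes $e_1$, with bottom in $X_o$ and top in $X_u$.

Let $\kappa$ be safe with gain at most $\Lambda$. In the box, solutions satisfy $|\dot z-e_1|\le h(z)$, where $h:=C|\kappa\circ\Psi|$ is $L$-Lipschitz with $L=C\Lambda$. Divide the box into vertical columns of width $w:=a/\lceil\Lambda^{1/(p+q)}\rceil$. For large $\Lambda$, we have $w\ge1/L$. We claim that $\int h^q\ge c\Lambda^{-n}$ in each column.

If $h\ge1/2$ at some point of the column, then $h\ge1/4$ within distance $1/(4L)$ of that point, and the claim follows.

Otherwise, the solution from the center of the bottom is a graph $y(t)$ with $|y'|\le2h$ while it stays in the column. Since it cannot reach the top, there is a first $t_1\le\tau$ with $|y(t_1)-y(0)|=w/4$. Put $h_0(t):=h(t,y(t))$, so that $\int_0^{t_1}h_0\,dt\ge w/8$. In the slice at height $t\le t_1$, we have $h\ge h_0(t)/2$ on the ball of radius $h_0(t)/(2L)\le w/4$ around $y(t)$. This ball lies in the column. By Hölder's inequality,
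$$\int h^q\ge cL^{-p}\int_0^{t_1}h_0^{p+q}\,dt\ge c\Lambda^{-p}w^{p+q}\ge c\Lambda^{-n}.$$

There are at least $\Lambda^{p/(p+q)}$ columns. Summing over them gives $\int_\Omega|\kappa|^q\ge c\Lambda^{-\beta}$.

*Upper bound.* Let $O\subset\Omega\setminus\operatorname{cl}(X_o\cup X_u)$ be an open neighborhood of $S$ on which the conditions in item 1 hold. Cover $S$ by the inner parts $[0,\tau_j]\times[-1,1]^p$ of finitely many flow boxes $[0,\tau_j]\times[-2,2]^p$ in $O$.

We place pairwise disjoint compact transversal cubes, one box at a time. Each vertical segment of the current box meets the cubes already placed in finitely many points, by transversality. Hence it has $7^p$ distinct heights at which all nearby segments miss those cubes. By compactness, in a fine enough grid on $[-1,1]^p$, the concentric triple of every grid cell has $7^p$ such free heights.

Each triple meets fewer than $7^p$ other triples. So free heights can be assigned successively, with different heights for triples that meet. Place each triple at its height, and call its middle cell its *core*. Every vertical segment in the inner part of a box now meets a core.

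Flowing the cubes for a short time gives smooth embeddings $\Psi_i:[0,\ell]\times[-1,2]^p\to O$ with disjoint images. They satisfy $\partial_t\Psi_i=\delta f\circ\Psi_i$ for some $\delta>0$, and the cores are $\Psi_i(\{0\}\times[0,1]^p)$. None of this depends on $\Lambda$. With $V$ from Lemma 4, define
$$\kappa(\Psi_i(z)):=\delta^{-1}G^+(\Psi_i(z))\,D\Psi_i(z)V(z),$$
and $\kappa:=0$ elsewhere. By Lemma 4(b), each value of $\kappa$ is small or lies on the segment from $0$ to $-G^+f$. So $\kappa$ takes values in $U$ for large $\Lambda$. Its gain is at most $C\Lambda$, and $\int_\Omega|\kappa|^q\le C\Lambda^{-\beta}$. In each chart, the closed loop is $\delta\dot z=e_1+V(z)$.

Suppose that a closed-loop solution runs from $X_o$ to $X_u$. It crosses the charts finitely many times, each time from bottom to top. By Lemma 4(c), each crossing starts outside the core and has the same endpoints as an orbit segment of $f$. Substituting these segments gives an orbit arc of $f$ from $X_o$ to $X_u$ that meets no core.

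This arc meets $S$, and its endpoints lie outside $O$. So it contains a whole vertical segment of the inner part of some box, and hence meets a core. This contradiction proves safety. Replacing $\Lambda$ by $\Lambda/C$ completes the proof. ∎

**Remark 3.** In Example 2, take $X_o=K$ and let $X_u$ be a smaller concentric square. Theorem 3 applies with $S$ the boundary of an intermediate square. The least cost over all safe laws has order $\Lambda^{-5/3}$, whereas keeping $K$ invariant costs $(95/12+o(1))/\Lambda$.

**Remark 4.** This saving disappears if a disturbance set $\rho\mathbb B$, $\rho>0$, is added to (15). A vertical segment of the flow box in the lower bound is then a closed-loop solution unless $|G\kappa|>\rho$ somewhere on it. So under a safe law each segment carries cost at least $c/\Lambda$, and $\widehat J(\Lambda)\ge c/\Lambda$. For such inclusions, no choice of invariant set improves on the order in Theorem 2.

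## VII. Conclusion

We replaced optimality relative to an auxiliary map by asymptotic optimality among all laws of a given gain that keep the safe set invariant, and identified the exact constant. For locally Lipschitz data, we replaced strict feasibility on a neighborhood by a boundary condition that is necessary and sufficient. For the fully actuated systems of Section VI, we found the exact order of the cost when the invariant set is also free.

The optimality results are asymptotic in the gain, and they concern cost integrated over states rather than along solutions. Assumption 3, the lower semicontinuity used in (12), and the Lipschitz and interiority hypotheses of Theorem 1 are not assumed in [1]. The constant in Theorem 3 and the exponent for underactuated systems are not determined here.

## Appendix

**Lemma A.1.** *Let $X\subset\mathbb R^n$, and let $H:X\rightrightarrows\mathbb R^m$ have closed convex values.*

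*(a) (Michael [21]) If $H$ is lower semicontinuous with nonempty values, then every continuous selection on a closed subset of $X$ extends to a continuous selection on $X$.*

*(b) (Brown [22]) Let $H^{(0)}:=H$ and*
$$H^{(j+1)}(x):=\{u\in H^{(j)}(x):\operatorname{dist}(u,H^{(j)}(y))\to0\text{ as }y\to x\text{ in }X\}.$$
*Then $H$ has a continuous selection if and only if $H^{(m)}(x)\ne\emptyset$ for all $x\in X$.*

The next two lemmas are versions of known facts; see [23] and [24], respectively. We prove them in the form needed, under Assumptions 1 and 3. Note that $\mathcal H(\Gamma_\Omega)<\infty$.

**Lemma A.2.** *Let $\mathcal G$ be a nonempty family of maps from $C_x$ to a vector space. Suppose that it contains every gluing $\sum_i\varphi_i\gamma_i$ of its members by a finite Lipschitz partition of unity. Let $c_\gamma(y)=c(y,\gamma(y))\ge0$ be upper semicontinuous on $\Gamma_\Omega$, and uniformly bounded over the gluings of each finite subfamily. Then*
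$$\inf_{\gamma\in\mathcal G}\int_{\Gamma_\Omega}c_\gamma\,d\mathcal H=\int_{\Gamma_\Omega}\inf_{\gamma\in\mathcal G}c_\gamma\,d\mathcal H .$$

*Proof.* Only the inequality $\le$ needs proof. For each rational $a$, countably many of the open sets $\{c_\gamma<a\}$ have the same union as all of them. Hence some sequence $\gamma_i$ has the same pointwise infimum as $\mathcal G$. By dominated convergence, $\int\min_{i\le N}c_{\gamma_i}\,d\mathcal H$ tends to the right-hand side.

Fix $N$. Choose disjoint compact sets that omit arbitrarily small measure, such that index $i$ attains the minimum on the $i$th set. Glue with $\varphi_i=1$ on that set. The uniform bound makes the contribution of the omitted part arbitrarily small. ∎

**Lemma A.3.** *(a) Let $O\subset\Omega$ be open and $\eta\in(0,1)$. There are finitely many disjoint compact sets $\Gamma_i\subset\Gamma\cap O$ that omit $\mathcal H$-measure less than $\eta$, unit vectors $\nu_i$, and $s_0>0$ with the following properties. For $y\in\Gamma_i$ and $0<s\le s_0$, we have $y\pm s\nu_i\in O^\pm:=O\cap\{\pm B>0\}$. For every Borel function $h\ge0$,*
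$$\int_{O^\pm}h\,dx\ge(1-\eta)\sum_i\int_{\Gamma_i}\int_0^{s_0}h(y\pm s\nu_i)\,ds\,d\mathcal H .$$

*(b) If $h$ is continuous on $\operatorname{cl}\Omega\times[0,\infty)$ and has compact support, then*
$$\lim_{\lambda\to\infty}\lambda\int_{K\cap\Omega}h(x,\lambda d(x))\,dx=\int_{\Gamma_\Omega}\int_0^\infty h(y,s)\,ds\,d\mathcal H .$$

*Proof.* For (a), choose finitely many unit vectors $\nu_i$ such that every unit vector has inner product at least $1-\eta$ with one of them. By Rademacher's theorem, $\Gamma$ has a tangent plane at almost every $y\in\Gamma\cap O$, with unit normal $\nu(y)$ pointing into $\{B>0\}$. If $\langle\nu(y),\nu_i\rangle\ge1-\eta$, then $y\pm s\nu_i\in O^\pm$ for all small $s>0$. Continuity of the measure and inner regularity give a common $s_0$ and disjoint compact sets $\Gamma_i$ on which both properties hold.

The map $(y,s)\mapsto y\pm s\nu_i$ is injective on $\Gamma_i\times(0,s_0]$. Otherwise, one segment would contain the base point of another, at which $B=0$. After reducing $s_0$, the images for different $i$ are disjoint. The Jacobian is $\langle\nu(y),\nu_i\rangle$, so the area formula gives the inequality.

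For (b), let $Z:=\{B=0\}$, and let $O\subset\Omega$ be open with $\mathcal H(\Gamma\cap\partial O)=0$. Let $m^\pm(r)$ be the volume of $\{x\in O^\pm:\operatorname{dist}(x,Z)\le r\}$. By (a),
$$\liminf_{r\downarrow0}m^\pm(r)/r\ge\mathcal H(\Gamma\cap O).$$
If $Z'$ is a compact subset of finitely many Lipschitz graphs, then the volume of $Z'+r\mathbb B$ is $2r\mathcal H(Z')+o(r)$ [25, Theorem 3.2.39]. Apply this to $Z'=Z\cap(\operatorname{cl}O+\delta\mathbb B)$ and let $\delta\to0$. This gives
$$\limsup_{r\downarrow0}\big(m^+(r)+m^-(r)\big)/r\le2\mathcal H(\Gamma\cap O).$$
Hence $m^-(r)/r\to\mathcal H(\Gamma\cap O)$.

On $\{B<0\}$ we have $d=\operatorname{dist}(\cdot,Z)$, and $\Gamma_\Omega$ has zero volume. So the formula in (b) holds for the indicator of $O\times(s_1,s_2]$. Cut $\Omega$ by a fine grid whose hyperplanes meet $\Gamma_\Omega$ in an $\mathcal H$-null set. Uniform approximation of $h$ by step functions on the resulting cells completes the proof. ∎
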